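# Asymptotic learning curves of kernel methods: arbitrary data *vs.* regular lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which property of the inputs decides how fast a kernel method learns? For a Gaussian Teacher sampled on a $d$-dimensional lattice, Spigler, Geiger and Wyart showed that the test error of a Student kernel decays as $n^{-\beta}$ with $\beta=\frac1d\min(\alpha_T-d,2\alpha_S)$, where $\alpha_T,\alpha_S$ are the spectral exponents of the kernels. They argued that for general data the lattice spacing should be replaced by the distance between nearest neighbors. We prove this for every probability distribution, and every pair of Matérn-type kernels in which the Student is at most as smooth as the Teacher. For $\beta<1$, the test error is of order $n^{-\beta}$ if and only if a specific moment of the nearest-neighbor distance is. The threshold $\beta=1$ is sharp. On Ahlfors regular data of any real dimension $d$, the exponent is at least $\frac1d\min(\alpha_T-d,\alpha_S,d+2)$, and this extends to a range of smoother Students. The new term $d+2$ cannot be improved by any algorithm.

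## 1 Introduction

The learning curve of a kernel method depends on the kernel, on the target function and on the distribution of the inputs. Spigler, Geiger and Wyart [1] isolated the first two factors. Their target is a Gaussian field with covariance $K_T$ (the Teacher), interpolated with a kernel $K_S$ (the Student) at $n$ points of a periodic $d$-dimensional lattice. When the Fourier transforms of the kernels decay with exponents $\alpha_T$ and $\alpha_S$, their theorem gives the learning curve exponent

$$\beta_{\rm lat}=\frac1d\min(\alpha_T-d,\,2\alpha_S).\tag{1}$$

Real inputs have no reason to be uniform, or to fill a smooth manifold. To apply (1) to them, the authors of [1] proposed that the geometry enters only through the distance from a point to its nearest neighbor in the training set. They supported this with heuristics and experiments. Here we turn the proposal into a theorem and find where it stops being true.

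In Section 4 we remove every assumption on the distribution of the inputs. It may be singular, multifractal, atomic or heavy-tailed, and the kernels may have any finite smoothness $\nu_S\le\nu_T$. At each $n$ we bound the test error from both sides in terms of nearest-neighbor distances, with constants that do not depend on the distribution. The bounds match for every power law with exponent below 1. This range contains the values $0.4$ and $0.1$ measured in [1] on MNIST and CIFAR10.

In Section 5 we consider data of a well-defined, possibly fractional, dimension $d$. The exponent is then at least

$$\beta_{\min}=\frac1d\min(\alpha_T-d,\ \alpha_S,\ d+2),\tag{2}$$

and for $d>4$ it is at most (1). For $1\le\nu_S\le\nu_T$ and data of codimension at least one, (2) is exactly the worst-case exponent. The data that attain it also defeat the Bayes-optimal predictor, and contradict the rule that the error is the power of the target beyond the first $n$ eigenmodes. In Section 6 we compute $\beta$ for several non-uniform distributions.

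## 2 Related works

The lattice computation of [1] builds on the kriging literature [2]. For random inputs, the exponent (1) is predicted by spectral approximations [3, 4]. Rigorous rates of this form under source conditions appear in [5] and, up to logarithms for noiseless regression, in Long, Peng and Wu [6]. These proofs need uniform control of the eigenfunctions, obtained from an embedding property, from a symmetry, or by changing the sampling distribution. A failure of the spectral prediction, for a discontinuous target, was studied in [7].

In scattered data approximation, Tuo and Wang [8] treat our pair of kernels on Lipschitz domains. For $\nu_S\le\nu_T$ they bound the squared error by the fill distance to the power $2\nu_S$. For $\nu_S>\nu_T$ their bound involves the mesh ratio. Recent sharp results for quasi-uniform points include [9, 10].

The closest result in spirit is that of Krieg and Sonnleitner [11]. On a bounded convex domain, they characterize the worst-case error of the best algorithm by a Lebesgue norm of the distance to the sample. Their proof uses local polynomial reproduction, which rests on a cone condition and is not available for a general distribution. We must also analyze a given, misspecified Student.

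Bahri et al. [12] relate scaling laws to nearest-neighbor distances for Lipschitz models on a manifold. Bounds in terms of box-counting dimensions are known for regularized kernel methods [13, 14], and nearest-neighbor moments are a classical probe of fractal measures [15]. We know of no published two-sided description of the Teacher-Student learning curve for arbitrary inputs.

Several of our tools are borrowed: the leave-one-out identity [16], eigenvalue counting by piecewise polynomials [17], frequency splitting for rough targets [18], the comparison of cubes with balls in multifractal analysis [19], and lower bounds from functions vanishing on the data (see [11]). Localization of Lagrange functions is known for quasi-uniform points [20]. Our Lemma 1 is a substitute valid for every finite set, and is related in spirit to Sobolev extension theory [21].

## 3 Kernel Teacher-Student problem with arbitrary inputs

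Let $K_T,K_S$ be real, continuous, translation-invariant kernels on $\mathbb R^D$ whose Fourier transforms satisfy

$$\tilde K_T(w)\asymp(1+|w|)^{-D-2\nu_T},\qquad \tilde K_S(w)\asymp(1+|w|)^{-D-2\nu_S},\qquad \nu_T,\nu_S>0 .$$

Here $\asymp$ means that the ratio is bounded above and below by positive constants. All Matérn kernels qualify, and the Laplace kernel has $\nu=1/2$. Restricted to a $d$-dimensional plane, the kernels have the exponents of [1]:

$$\alpha_T=d+2\nu_T,\qquad\alpha_S=d+2\nu_S.\tag{3}$$

The training points $x_1,\dots,x_n$ and the test point $x_0$ are independent, with law $\mu$. The target $Z\sim\mathcal N(0,K_T)$ is independent of them. The Student predicts with the interpolant $\hat Z_S(x)=k_S(x)\cdot\mathbb K_S^{-1}\underline Z$, where $k_S(x)=(K_S(x-x_i))_i$, $\mathbb K_S$ is the Gram matrix and $\underline Z=(Z(x_i))_i$. Repeated points are counted once. The learning curve is

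$$\epsilon(n)=\mathbb E\big[Z(x_0)-\hat Z_S(x_0)\big]^2 .$$

We write $\epsilon^*(n)$ for the case $K_S=K_T$. That predictor is the conditional expectation, so no algorithm has error below $\epsilon^*(n)$.

Let $\delta_n=\min(1,|x_0-x_1|,\dots,|x_0-x_n|)$, with $\delta_0=1$, and set

$$M(n)=\mathbb E\,\delta_n^{2\nu_T},\qquad M_\gamma(n)=\max_{0\le k\le n}\Big(\frac{k+1}{n+1}\Big)^{\gamma}M(k).$$

Finally let $\bar\kappa=\min(1,\nu_S)$. If $\nu_S$ is not an integer we put $\kappa=\bar\kappa$. If it is an integer, $\kappa$ is any fixed number in $(0,1)$.

## 4 Analytic asymptotics for an arbitrary data distribution

The following result is proved in Appendix B.

> **Theorem 1.** Let $\nu_S\le\nu_T$, $0\le\gamma<1$ and $\theta=\kappa/\nu_T$. There are $c,C>0$, depending only on $D$, the kernels, $\kappa$ and $\gamma$, such that for every probability measure $\mu$ on $\mathbb R^D$ and every $n\ge1$,
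> $$c\,M(n)\le\epsilon^*(n)\le\epsilon(n)\le C\,M(n)^{\theta}M_\gamma(n)^{1-\theta}.\tag{4}$$
> In particular:
>
> (i) For $0\le b<1$, $\epsilon(n)\asymp n^{-b}$ if and only if $M(n)\asymp n^{-b}$.
>
> (ii) For $0\le b\le1$, $\epsilon(n)=n^{-b+o(1)}$ if and only if $M(n)=n^{-b+o(1)}$.
>
> (iii) If $M(n)=n^{-b+o(1)}$ with $b>1$, then $\epsilon(n)\le n^{-1-(b-1)\bar\kappa/\nu_T+o(1)}$.

In case (i), every Student with $\nu_S\le\nu_T$, however rough, is within a constant factor of the Bayes error.

The proof rests on two deterministic lemmas about a finite set $X=\{x_i\}\subset\mathbb R^D$. We use the following notation.

- $\mathcal H_S$ is the reproducing kernel Hilbert space (RKHS) of $K_S$.
- $\Pi$ is interpolation on $X$, that is, the orthogonal projection of $\mathcal H_S$ onto the span of the $K_S(\cdot-x_i)$.
- $\lambda_i(f)$ is the leave-one-out residual: $f(x_i)$ minus the Student's prediction from the other points.
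- $r_i=\min\big(1,\operatorname{dist}(x_i,X\setminus\{x_i\})\big)$.
- $N(r)$ is the least number of balls of radius $r$ covering $X$, and $\rho_k=\sup\{r\le1:N(r)\ge k\}$ for $1\le k\le|X|$.

A number is *dyadic* if it is an integer power of 2. The constants below do not depend on $X$ or $\mu$.

> **Lemma 1.** There are dyadic radii $L_i\in[r_i,1]$, unit vectors $\psi_i\in\mathcal H_S$ vanishing outside $B(x_i,L_i)$, and numbers $w_i$ such that
> $$\lambda_i(f)=w_i\langle\psi_i,\Pi f\rangle_S,\qquad 0<w_i\le C\,r_i^{\kappa}L_i^{\nu_S-\kappa}.$$
> For every $r\le1$, a closed ball of radius $r$ contains at most $C$ points $x_i$ with $L_i\ge r$. If $\nu_S<1$, then $L_i<2r_i$.

> **Lemma 2.** Let $\nu_S\le\nu_T$. Let $J$ be any set of indices, and let $r_{(1)}\ge r_{(2)}\ge\cdots$ be the numbers $r_i$, $i\in J$. Then
> $$\sum_{i\in J}\mathbb E_Z\,\lambda_i(Z)^2\le C\sum_{k\le|J|}r_{(k)}^{2\kappa}\,\rho_k^{2(\nu_T-\kappa)}.$$

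A third lemma relates the radii $\rho_k$ of a random sample to nearest-neighbor distances.

> **Lemma 3.** For $X=\{x_0,\dots,x_n\}$ drawn from $\mu$ and $0\le\gamma<1$, we have $\mathbb E\sum_k\rho_k^{2\nu_T}\le C_\gamma(n+1)M_\gamma(n)$.

The three lemmas are proved in Appendix C.

**Interpretation of Theorem 1.** On irregular data, a point can have a close neighbor and still be hard to predict, because its neighbors may not reveal the derivatives of $Z$ in its direction. The Student must then look as far as $L_i\gg r_i$. Lemma 1 says that such points are rare, since in each ball there are only finitely many Taylor coefficients to discover. Lemma 2 uses the near-orthogonality of residuals with equal $L_i$: only about $N(r)$ of them can be sensitive to wavelengths above $r$. This is why a rough Student profits from a smooth Teacher. A bounded number of exceptional points contributes $O(1/n)$ to the error, which is negligible when $\beta<1$.

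## 5 Learning curve exponent of $d$-dimensional data

We call $\mu$ *$d$-regular* if $\mu(B(x,r))\asymp r^d$ for all $x$ in its support and $r\le1$. The dimension $d>0$ need not be an integer. We define $\alpha_T,\alpha_S$ by (3), and constants may now depend on $\mu$.

> **Theorem 2.** Let $\mu$ be $d$-regular.
>
> (a) Suppose that $\nu_S\le\nu_T$ or $\nu_S<d/2$. Then $\epsilon(n)\le n^{-\beta_{\min}+o(1)}$, with $\beta_{\min}$ given by (2). If moreover $\alpha_T-d<\min(\alpha_S,d+2)$, then
> $$\epsilon(n)\asymp n^{-(\alpha_T-d)/d}.$$
>
> (b) If $d>4\bar\kappa$, then $\epsilon(n)\ge c\,n^{-\beta_{\rm lat}}$ for every Teacher, with $\beta_{\rm lat}$ given by (1).

The next result shows which limitations of Theorems 1 and 2 are unavoidable.

> **Theorem 3.** Let $D\ge2$.
>
> (a) For each $0<d\le D-1$ there is a $d$-regular $\mu$ with $\epsilon^*(n)\ge n^{-(d+2)/d-o(1)}$.
>
> (b) For each $b>1$ there is a $\mu$ with $M(n)\asymp n^{-b}$ and $\epsilon^*(n)\ge n^{-1-(b-1)/\nu_T-o(1)}$.
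>
> (c) If $\nu_S>\max(1,\nu_T)$, there is a compactly supported $\mu$ with $\epsilon(n)=\infty$ for all large $n$.

Both theorems are proved in Appendix B. For $1\le\nu_S\le\nu_T$, parts (a) and (b) show that the exponents in Theorem 2(a) and Theorem 1(iii) are attained. For every Teacher with $\nu_T>1$, part (b) shows that the nearest-neighbor law can fail at every exponent $b>1$. By part (c), the hypothesis $\nu_S\le\nu_T$ of Theorem 1 is necessary when $\nu_S>1$.

Part (a) also tests the spectral rule of [1, Section 6]. For $K_S=K_T$, that rule predicts an error of order $\sum_{k\ge n}\Lambda_k$, where $\Lambda_k$ are the eigenvalues of $K_T$ in $L^2(\mu)$. Cover the support of a $d$-regular $\mu$ by $Cr^{-d}$ balls of radius $r$ with bounded overlap. If $f$ is orthogonal on each ball to the polynomials of degree less than $\nu_T+D/2$, then (F2) and (F3) of Appendix A give $\|f\|_{L^2(\mu)}^2\le Cr^{\alpha_T}\|f\|_T^2$. The min-max principle yields $\Lambda_k\le Ck^{-\alpha_T/d}$, so the predicted error is $O(n^{-2\nu_T/d})$. On the data of part (a), this is too small by a power of $n$ as soon as $2\nu_T>d+2$.

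## 6 Effective dimension of non-uniform data

Let $\nu_S\le\nu_T$. Theorem 1(i) reduces the learning curve to an elementary computation of $M(n)$.

**Arbitrary densities on a manifold.** Suppose that the support is covered by $Cr^{-d}$ balls of radius $r$ for each $r\le 1$. Suppose also that $\mu(B(x,r))\le Cr^d$ for all $r$ and all $x$ in a set of positive measure. By the maximal theorem, this holds for every probability density on a compact $C^1$ submanifold of dimension $d$.

Partitioning into cells of diameter at most $r$ and masses $p_j$ gives $\mathbb P(\delta_n>r)\le\sum_jp_j(1-p_j)^n\le Cr^{-d}/n$. The second assumption gives $\mathbb P(\delta_n>cn^{-1/d})\ge c$. Hence $\epsilon(n)\asymp n^{-2\nu_T/d}$ whenever $2\nu_T<d$.

**Heavy tails.** Let $\mu$ have density $p(x)\asymp(1+|x|)^{-D-t}$ with $t>0$. Then $M(n)\asymp\int p\,\min\big(1,(np)^{-2\nu_T/D}\big)$. Hence $\epsilon(n)\asymp n^{-\beta}$ with

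$$\beta=\min\Big(\frac{2\nu_T}{D},\frac{t}{D+t}\Big),$$

provided the two numbers differ.

**Multifractals.** Let $\mu$ be self-similar, with disjoint pieces of ratios $c_j$ and weights $p_j>0$, and suppose that $\sum_jc_j^{2\nu_T}>1$. Then $\epsilon(n)\asymp n^{-\beta}$, where $\beta\in(0,1)$ solves

$$\sum_jp_j^{1-\beta}c_j^{2\nu_T}=1.$$

Indeed, $\delta_n$ is comparable to the diameter of the largest cylinder containing $x_0$ and no training point. Thus $M(n)\asymp\sum_vp_vc_v^{2\nu_T}(1-p_v)^n$, where $v$ runs over finite words and $p_v,c_v$ are products along $v$. The numbers $p_v^{1-\beta}c_v^{2\nu_T}$ are the cylinder masses of a probability measure on infinite words. Along every infinite word, $\sum_vp_v^\beta(1-p_v)^n\asymp n^{-\beta}$. Averaging proves the claim.

In this example $\beta$ is in general not linear in $\nu_T$. The effective dimension $2\nu_T/\beta$ then depends on the task, and must be measured with the moment of order $2\nu_T$ of $\delta_n$.

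## 7 Conclusion

For Students no smoother than the Teacher and exponents up to 1, nearest-neighbor distances determine the learning curve exponent of every distribution. For faster curves the finer geometry matters. Even on regular data it can limit every algorithm to $\beta=1+2/d$.

Some cases remain open. For $\nu_S<1$ we do not know the exact worst-case saturation exponent. In codimension at least one, our bounds place it between $\alpha_S/d$ and $(d+2)/d$. Our upper bounds do not cover Gaussian Students, or Students with both $\nu_S>\nu_T$ and $\nu_S\ge d/2$. Finally, our constants depend on the ambient dimension $D$.

## References

[1] S. Spigler, M. Geiger, M. Wyart. Asymptotic learning curves of kernel methods: empirical data v.s. Teacher-Student paradigm. arXiv:1905.10843.

[2] M. L. Stein. *Interpolation of Spatial Data.* Springer, 1999.

[3] B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. ICML 2020.

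[4] H. Cui, B. Loureiro, F. Krzakala, L. Zdeborová. Generalization error rates in kernel regression. arXiv:2105.15004.

[5] Y. Li, H. Zhang, Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. NeurIPS 2023.

[6] J. Long, X. Peng, L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718.

[7] U. Tomasini, A. Sclocchi, M. Wyart. Failure and success of the spectral bias prediction for kernel ridge regression. arXiv:2202.03348.

[8] R. Tuo, W. Wang. Kriging prediction with isotropic Matérn correlations. arXiv:1911.05570.

[9] D. Sanz-Alonso. Non-asymptotic analysis of Matérn regression. arXiv:2608.22553.

[10] T. Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.

[11] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

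[12] Y. Bahri, E. Dyer, J. Kaplan, J. Lee, U. Sharma. Explaining neural scaling laws. arXiv:2102.06701.

[13] T. Hamm, I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. arXiv:2003.06202.

[14] R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

[15] R. Badii, A. Politi. Hausdorff dimension and uniformity factor of strange attractors. *Phys. Rev. Lett.* 52, 1984.

[16] O. Dubrule. Cross validation of kriging in a unique neighborhood. *Math. Geol.* 15, 1983.

[17] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

[18] F. Narcowich, J. Ward, H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* 24, 2006.

[19] J.-M. Barbaroux, F. Germinet, S. Tcheremchantsev. Generalized fractal dimensions: equivalences and basic properties. *J. Math. Pures Appl.* 80, 2001.

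[20] T. Hangelbroek, F. Narcowich, J. Ward. Kernel approximation on manifolds I. *SIAM J. Math. Anal.* 42, 2010.

[21] C. Fefferman, A. Israel, G. Luli. Sobolev extension by linear operators. *J. Amer. Math. Soc.* 27, 2014.

[22] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.

[23] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

## Appendix A. Sobolev estimates

For $\nu>0$ put $m=\nu+D/2$, and let $\|\cdot\|_\nu$ be the norm of $H^m(\mathbb R^D)$. The RKHS norms satisfy $\|\cdot\|_S\asymp\|\cdot\|_{\nu_S}$ and $\|\cdot\|_T\asymp\|\cdot\|_{\nu_T}$ [22, Chapter 10].

A *functional on $X$* is a linear combination of evaluations at points of $X$. We write $\|\lambda\|_{S*}$ and $\|\lambda\|_{T*}$ for its dual norms, so that $\mathbb E_Z\lambda(Z)^2=\|\lambda\|_{T*}^2$. If $g$ vanishes on the training set, the residual at $x$ of any linear predictor maps $g$ to $g(x)$. Hence, for any Student,

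$$\mathbb E_Z\big[Z(x)-\hat Z_S(x)\big]^2\ge g(x)^2/\|g\|_T^2.\tag{5}$$

Let $|f|_{\nu,U}$ be the top-order seminorm of $H^m(U)$. Its square is $\sum_{|a|=m}\int_U|\partial^af|^2$ for integer $m$, and otherwise

$$\sum_{|a|=\lfloor m\rfloor}\iint_{U\times U}\frac{|\partial^af(x)-\partial^af(y)|^2}{|x-y|^{D+2(m-\lfloor m\rfloor)}}\,dx\,dy .$$

It vanishes on the space $\mathcal P_\nu$ of polynomials of degree less than $m$, and $|f(\cdot/r)|_{\nu,rU}=r^{-\nu}|f|_{\nu,U}$. Also $\|f\|_\nu^2\asymp\|f\|_{L^2}^2+|f|_{\nu,\mathbb R^D}^2$, and $\sum_B|f|_{\nu,B}^2\le C\|f\|_\nu^2$ for balls with bounded overlap.

Fix $\phi\in C_c^\infty(B(0,1))$ equal to 1 on $B(0,1/2)$. For an open ball $B=B(x,r)$ with $r\le1$, write $\phi_B=\phi((\cdot-x)/r)$. We use five standard facts.

**(F1)** If $g$ vanishes outside $B$, then $\|g\|_\nu\asymp r^{-\nu}\|g(x+r\,\cdot)\|_\nu$. Indeed, the norm and the seminorm are equivalent on functions supported in a unit ball.

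**(F2)** For $g\in H^m(B)$,
$$\|\phi_Bg\|_\nu+r^{-\nu}\sup_B|g|\le C\big(|g|_{\nu,B}+r^{-m}\|g\|_{L^2(B)}\big).$$
This follows by scaling from the unit ball, and holds for any fixed function of $C_c^\infty(B(0,1))$ in place of $\phi$.

**(F3)** There is $P\in\mathcal P_\nu$ with $r^{-m}\|f-P\|_{L^2(B)}\le C|f|_{\nu,B}$. This is the Bramble–Hilbert lemma [23], valid for any radius.

**(F4)** If $0<\nu'\le\nu$ and $\nu'$ is not an integer, then $H^m$ embeds in the Hölder space $C^{\nu'}$. Consequently, for any $z$ and $R\le1$ there is $P\in\mathcal P_\nu$ with
$$|f(y)-P(y)|\le C\|f\|_\nu\,R^{\nu-\nu'}|y-z|^{\nu'}\quad\text{on }B(z,2R).$$
To see this, rescale to the unit ball, subtract the polynomial of (F3), and then subtract the Taylor polynomial of degree $\lfloor\nu'\rfloor$ at the center.

**(F5)** If positive numbers $n_i$ satisfy $\sum_in_i^{-1}\mathbf 1_{\operatorname{supp}f_i}\le1$, then $\|\sum_if_i\|_\nu^2\le C\sum_in_i\|f_i\|_\nu^2$. This is the Cauchy–Schwarz inequality inside the integrals defining the norm.

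Finally, let $\chi_i\in\Pi\mathcal H_S$ be the Lagrange function, with $\chi_i(x_j)=\mathbf 1_{i=j}$, and put $\sigma_i=1/\|\chi_i\|_S$. It has the least norm among functions with these values. The interpolants of $f$ with and without $x_i$ differ by $\lambda_i(f)\chi_i$, and the second is orthogonal to $\chi_i$. Therefore

$$\lambda_i(f)=\sigma_i^2\langle\chi_i,f\rangle_S.\tag{6}$$

## Appendix B. Proofs of theorems

With the notation of Lemma 1, put $u_i(f)=\langle\psi_i,\Pi f\rangle_S$. This is a functional on $X$, and $\lambda_i=w_iu_i$. Let $I_L=\{i:L_i=L\}$. By Lemma 1, the supports of the $\psi_i$ with $i\in I_L$ have bounded overlap, so (F5) gives

$$\Big\|\sum_{i\in I_L}b_iu_i\Big\|_{S*}^2\le C\sum_ib_i^2,\qquad\text{equivalently}\qquad\sum_{i\in I_L}u_i(f)^2\le C\|f\|_S^2.\tag{7}$$

### Proof of Theorem 1

For the lower bound, apply (5) to $g=\phi_{B(x_0,\delta_n)}$ when $\delta_n>0$. By (F1), $\|g\|_T\le C\delta_n^{-\nu_T}$.

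For the upper bound, let $X=\{x_0,\dots,x_n\}$, and let $J$ index the points drawn exactly once. A repeated point has zero leave-one-out error and zero nearest-neighbor distance. By exchangeability,

$$(n+1)\epsilon(n)=\mathbb E\sum_{i\in J}\|\lambda_i\|_{T*}^2,\qquad(n+1)M(n)=\mathbb E\sum_{i\in J}r_i^{2\nu_T}.\tag{8}$$

Lemma 2 and Hölder's inequality give

$$(n+1)\epsilon(n)\le C\Big(\mathbb E\sum_{i\in J}r_i^{2\nu_T}\Big)^\theta\Big(\mathbb E\sum_k\rho_k^{2\nu_T}\Big)^{1-\theta},$$

and Lemma 3 yields (4).

In (i), either assertion implies $M(n)\le Cn^{-b}$, and hence $M_b(n)\le Cn^{-b}$. Then (4) reads $cM\le\epsilon\le CM^\theta n^{-b(1-\theta)}$, which gives both implications.

In (ii) and (iii), each hypothesis implies $M(n)\le n^{-b+o(1)}$, and hence $M_\gamma(n)\le n^{-\min(b,\gamma)+o(1)}$. Insert this in (4), and let $\gamma\to1$ and $\kappa\to\bar\kappa$. ∎

### Proof of Theorem 2

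Put $h=n^{-1/d}$. The points of $X=\{x_0,\dots,x_n\}$ are almost surely distinct. Regularity implies that the support is compact and that $N(r)\le Cr^{-d}$ for $r\le1$. Thus $\rho_k\le Ck^{-1/d}$. It also gives $\mathbb P(\delta_n>r)\le e^{-cnr^d}$ and $\mathbb P(\delta_n\le r)\le Cnr^d$ for $r<1$, whence

$$\mathbb E\,r_i^s=\mathbb E\,\delta_n^s\asymp h^s\quad\text{for each }s>0.\tag{9}$$

The proof of the lower bound in (4) did not use $\nu_S\le\nu_T$. Thus $\epsilon(n)\ge ch^{2\nu_T}$ in all cases. Note also that $\min(\alpha_S,d+2)=d+2\bar\kappa$.

**Part (a) when $\nu_S\le\nu_T$.** Let $a=2(\nu_T-\kappa)/d$. For conjugate exponents $p,q\in(1,\infty)$, Lemma 2, (8) and (9) give

$$n\,\epsilon(n)\le C\,n^{1/p}h^{2\kappa}\Big(\sum_{k\le n+1}k^{-aq}\Big)^{1/q}.$$

If $2\nu_T<d+2\bar\kappa$, choose $\kappa$ and $q$ with $aq<1$. Then $\epsilon(n)\le Ch^{2\kappa}n^{-a}=Ch^{2\nu_T}$. Otherwise $a\ge1$, and the sum is bounded for every $q>1$. Letting $p\to\infty$ and $\kappa\to\bar\kappa$ gives $\epsilon(n)\le n^{-1-2\bar\kappa/d+o(1)}$.

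**Local Lagrange functions.** Let $n_j$ be the number of points of $X$ within distance $2h$ of $x_j$, including $x_j$. In the products below, $k$ runs over the other $n_j-1$ such points. Define

$$g_j=\phi_{B(x_j,\min(h,r_j))}\quad(\nu_S\le1),\qquad g_j(x)=\phi_{B(x_j,h)}(x)\prod_k\frac{(x-x_k)\cdot(x_j-x_k)}{|x_j-x_k|^2}\quad(\nu_S>1).$$

Then $g_j(x_i)=\mathbf 1_{i=j}$, and $g_j$ vanishes outside $B(x_j,h)$. After rescaling this ball to the unit ball, the $k$-th factor is affine with coefficients at most $2h/|x_j-x_k|$. Using (F1) and $n_j\le2^{n_j-1}$, we get in both cases

$$n_j^2\|g_j\|_S^2\le Ch^{-2\nu_S}V_j,\qquad V_j:=\prod_kC'\Big(\frac{2h}{|x_j-x_k|}\Big)^{2\bar\kappa}\ge1.\tag{10}$$

Given $x_j$, the other points are independent. So if $2q\bar\kappa<d$, regularity gives

$$\mathbb EV_j^q\le\sup_x\Big(1+C\int_{|y-x|\le2h}\Big(\frac h{|y-x|}\Big)^{2q\bar\kappa}d\mu(y)\Big)^n\le(1+Ch^d)^n\le C.\tag{11}$$

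**Part (a) when $\nu_T<\nu_S<d/2$.** Here $2\nu_T<d$, so we must show that $\epsilon(n)\le Ch^{2\nu_T}$.

Take $f$ with $\|f\|_T\le1$, and write $f=f_1+f_2$, where $f_1$ contains the frequencies $|w|\le1/h$. Then

$$\|f_1\|_S\le Ch^{\nu_T-\nu_S},\qquad\|f_2\|_T\le1,\qquad\|f_2\|_{L^2}\le Ch^{\nu_T+D/2}.$$

Cover $\mathbb R^D$ by balls $B$ of radius $h$ with bounded overlap. Each satisfies $\sum_{x_j\in B}1/n_j\le1$. By (F2),

$$\sum_j\frac{f_2(x_j)^2}{n_j}\le\sum_B\sup_Bf_2^2\le Ch^{2\nu_T}.$$

We have $\|\lambda_i\|_{S*}\le w_i$ and $\lambda_i(f_2)=\sum_j\lambda_i(g_j)f_2(x_j)$. Cauchy–Schwarz therefore gives

$$\|\lambda_i\|_{T*}^2\le Ch^{2(\nu_T-\nu_S)}w_i^2+Ch^{2\nu_T}\sum_jn_j\lambda_i(g_j)^2 .$$

Put $v_j=g_j/(\sqrt{n_j}\,\|g_j\|_S)$ and $G_{ij}=u_i(v_j)^2$. By (10),

$$\|\lambda_i\|_{T*}^2\le Ch^{2(\nu_T-\nu_S)}w_i^2\Big(1+\sum_jG_{ij}V_j\Big).$$

By (F5), $\|\sum_jb_jv_j\|_S^2\le C\sum_jb_j^2$, so $\sum_jG_{ij}\le C$. By (7), $\sum_{i\in I_L}G_{ij}\le C$.

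Since $\nu_S<d/2$, we can choose $\kappa$ and conjugate exponents $p,q\in(1,\infty)$ with $2p(\nu_S-\kappa)<d$ and $2q\bar\kappa<d$. Hölder's inequality with weights $G_{ij}$, together with (11), gives

$$\mathbb E\sum_{i\in I_L}\|\lambda_i\|_{T*}^2\le Ch^{2(\nu_T-\nu_S)}n^{1/q}\Big(\mathbb E\sum_{i\in I_L}w_i^{2p}\Big)^{1/p}.\tag{12}$$

For $L\le h$ we use $w_i\le CL^{\nu_S}$. The last expectation is then at most $Cnh^{2p\nu_S}(L/h)^{2p\nu_S}$.

For $L>h$, Lemma 1 gives $|I_L|\le CN(L)\le Cn(h/L)^d$. By Hölder's inequality and (9), for every $d'\in(0,d)$,

$$\mathbb E\sum_{i\in I_L}w_i^{2p}\le CL^{2p(\nu_S-\kappa)}\,\mathbb E\sum_{i\in I_L}r_i^{2p\kappa}\le Cnh^{2p\nu_S}(h/L)^{d'-2p(\nu_S-\kappa)}.$$

Choose $d'$ so that the last exponent is positive. The sum of (12) over dyadic $L$ then converges geometrically on both sides of $h$, and is at most $Cnh^{2\nu_T}$. We conclude by (8).

**Part (b).** Take $f\in C_c^\infty$ equal to 1 on the support of $\mu$. Then $\Pi f=\sum_i\chi_i$, and (6) gives

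$$\frac1{K_S(0)}\le\|\Pi f\|_S^2=\sum_i\frac{\lambda_i(f)}{\sigma_i^2}.$$

We have $\mathbb E\lambda_i(f)^2\le\|f\|_T^2\,\epsilon(n)$. Since $\sigma_i^{-1}\le\|g_i\|_S$, (10) and (11) with $q=2$ give $\mathbb E\sigma_i^{-4}\le Ch^{-4\nu_S}$. Taking expectations and using Cauchy–Schwarz, we find $c\le n\,h^{-2\nu_S}\epsilon(n)^{1/2}$. This is $\epsilon(n)\ge cn^{-2\alpha_S/d}$. Together with $\epsilon(n)\ge ch^{2\nu_T}$, it proves (b). ∎

### Proof of Theorem 3

We write $x^{(k)}$ for the $k$-th coordinate of $x$, and $e_k$ for the $k$-th basis vector.

**A common construction for (a) and (b).** Let $\mu_0$ be a $d$-regular probability measure whose support $F$ lies in $\{x^{(D)}=0\}$ and has diameter at most 1. A cube or a product of Cantor sets will do. Choose points $y_j\in F$ successively, each at distance at least $\Delta_j=cj^{-1/d}$ from the previous ones. This is possible for small $c$, because $j$ balls of radius $\Delta_j$ have total mass less than 1.

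Let $s_j$ decrease geometrically. Let $\mu_j$ be a probability measure whose support $F_j$ lies in $\{x^{(D)}=s_j\}$, within distance $2s_j$ of $y_j$. Set

$$\mu=\tfrac12\mu_0+\sum_{j\ge1}2^{-j-1}\mu_j .$$

For $i<j$ we have $\operatorname{dist}(y_j,F_i)\ge\max(s_i,\Delta_j-2s_i)\ge\Delta_j/3$. Hence $g(x)=x^{(D)}\phi_{B(y_j,\Delta_j/3)}(x)$ vanishes on $F,F_1,\dots,F_{j-1}$. For large $j$ it equals $s_j$ on $F_j$. By (F1), $\|g\|_T\le C\Delta_j^{1-\nu_T}$, which is at most polynomial in $j$.

Given $n$, choose $j$ with $2^{j-2}\le n<2^{j-1}$. With probability at least $1/2$, no training point lies in $\bigcup_{i\ge j}F_i$. Independently, $x_0\in F_j$ with probability at least $1/(8n)$. By (5),

$$\epsilon^*(n)\ge n^{-1-o(1)}s_j^2.\tag{13}$$

**Part (a).** Take $s_j=2^{-j/d}$, and let $\mu_j$ be the image of $\mu_0$ under $x\mapsto y_j+s_j(x-y_j)+s_je_D$. Then (13) is the required bound. It remains to check that $\mu$ is $d$-regular.

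A ball $B$ of radius $r$ satisfies $2^{-j}\mu_j(B)\le C\min(r,s_j)^d$. The indices with $s_j\le r$ contribute at most $Cr^d$ in total, and $B$ meets only a bounded number of the hyperplanes $\{x^{(D)}=s_j\}$ with $s_j>r$. So $\mu(B)\le Cr^d$.

The lower bound is clear for balls centered in $F$. A ball centered in $F_j$ receives mass at least $cr^d$ from $F_j$ if $r\le4s_j$, and otherwise contains $B(y_j,r/2)$.

**Part (b).** Take $d=\min(1,2\nu_T/b)$ and $s_j=2^{-j(b-1)/(2\nu_T)}$. Let $\mu_j$ be the point mass at $y_j+s_je_D$. Again (13) is the required bound, and it remains to estimate $M(n)$.

The $j$-th atom is at distance at least $cs_j$ from the rest of the support. The event used for (13) thus gives $M(n)\ge cs_j^{2\nu_T}/n\ge cn^{-b}$.

Conversely, for every $y\in F$, the truncated distance from $y$ to the training set has $2\nu_T$-th moment at most $Cn^{-2\nu_T/d}\le Cn^{-b}$. The $j$-th atom is at distance $s_j$ from $y_j\in F$, and contributes only if it was not sampled. Hence

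$$M(n)\le Cn^{-b}+C\sum_j2^{-jb}e^{-n2^{-j-1}}\le Cn^{-b}.$$

**Part (c).** Choose $\max(1,\nu_T)<t<\nu'<\nu_S$ with $\nu'$ not an integer, and let $k=\lfloor\nu'\rfloor$. For small $s>0$ put

$$z_s=-se_1+s^te_2,\qquad X_s=\{0,se_1,\dots,kse_1,z_s\},\qquad g_s=s^t\phi_{B(z_s,s)}.$$

By (F1), $\|g_s\|_T\le Cs^{t-\nu_T}\to0$ as $s\to0$. On $X_s$, the function $g_s$ agrees with the fixed function $x^{(2)}\phi(x)$. Its Student interpolant $f_s$ is therefore bounded in $\mathcal H_S$, and so in $C^{\nu'}$.

Along the first axis, the Taylor polynomial of $f_s$ of degree $k$ at the origin is $O(s^{\nu'})$ at the $k+1$ zeros $0,s,\dots,ks$. It is then also $O(s^{\nu'})$ at $-s$. Hence $f_s(-se_1)=o(s^t)$, whereas $f_s(z_s)=s^t$. By the mean value and Arzelà–Ascoli theorems, a subsequence of $f_s$ converges locally in $C^1$ to a function $f$ with $\partial_2f(0)=1$.

Fix $x\ne0$ with $f(x)\ne0$. For small $s$ we have $g_s(x)=0$. With training set $X_s$, the mean-square error at $x$ is thus at least $f_s(x)^2/\|g_s\|_T^2$, which tends to infinity along the subsequence.

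Choose sets $X^l$ of this form with error at least $2^{l^2}$, for $l\ge1$. Let $\mu$ be the mixture of the point mass at $x$, with weight $1/2$, and the uniform laws on the $X^l$, with weights $2^{-l-1}$. For $n\ge k+2$, the training set equals $X^l$ with probability at least $(2^{-l-1}/(k+2))^n$. Summing over $l$ gives $\epsilon(n)=\infty$. ∎

## Appendix C. Proofs of lemmas

### Proof of Lemma 1

Write $\nu=\nu_S$. Put $\eta=0$ if $\nu$ is not an integer, and $\eta=(1-\kappa)/3$ otherwise. In both cases $\nu-\eta$ is positive and not an integer. For $0<s\le1$ define

$$\omega_i(s)=\max\big\{\psi(x_i):\ \|\psi\|_S\le1,\ \ \psi=0\text{ on }X\setminus\{x_i\}\text{ and outside }B(x_i,s)\big\}.$$

This quantity is positive and nondecreasing in $s$.

**Step 1: duality.** We claim that, with $B=B(x_i,s)$, there is a functional $\ell$ on $X\cap B$ that has coefficient $1/\omega_i(s)$ at $x_i$ and satisfies

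$$|\ell(g)|\le\|\phi_Bg\|_S.\tag{14}$$

Let $V$ be the closed subspace of $\mathcal H_S$ of functions vanishing outside $B$. Let $V_0\subset V$ consist of those that also vanish on $X\setminus\{x_i\}$, and let $\Pi_0$ be the orthogonal projection onto $V_0$. On $V$, the functional $g\mapsto(\Pi_0g)(x_i)$ has norm $\omega_i(s)$. It agrees on $V_0$ with evaluation at $x_i$, so it differs from that evaluation by a combination of evaluations at the other points of $X$. Apply it to $\phi_Bg$ and divide by $\omega_i(s)$ to obtain $\ell$.

**Step 2: large sets contain chains.** Let $p=\dim\mathcal P_\nu$. There is $N_0=N_0(D,p)$ such that any finite set $Y$ with at least $N_0$ points contains points $z,y_0,\dots,y_p$ whose distances $t_j=|y_j-z|$ satisfy $0<t_{j+1}\le t_j/3$.

To see this, set $Y_0=Y$. Split $Y_j$ into at most $C_D$ parts of diameter at most $\frac16\operatorname{diam}Y_j$, and let $Y_{j+1}$ be a part with the most points. With $N_0=2C_D^p$, the set $Y_p$ has at least two points. Take $z\in Y_p$, and let $y_j$ be a point of $Y_j$ farthest from $z$. Then $\frac12\operatorname{diam}Y_j\le t_j\le\operatorname{diam}Y_j$, as required.

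**Step 3: one point of each chain is localized.** We claim that any $Y\subset X$ with diameter at most $R\le1$ and at least $N_0$ points contains a point $x_i$ with

$$r_i\le R\qquad\text{and}\qquad\sigma_i\le C_0(R/r_i)^\eta\,\omega_i(R).\tag{15}$$

Take a chain in $Y$, and relabel the points so that $y_j=x_j$. The ball $B_j=B(x_j,t_j/2)$ contains none of the other points $x_0,\dots,x_p$, and lies in $B(z,3t_j/2)\subset B(z,2R)$. Let $\ell_j$ be the functional of Step 1 for this ball. There are $p+1$ of these functionals, so some combination $\ell=\sum_jb_j\ell_j$ with $b\ne0$ annihilates $\mathcal P_\nu$.

Given $f\in\mathcal H_S$, take $P$ from (F4), with center $z$ and $\nu'=\nu-\eta$. This single polynomial serves for all the balls $B_j$. By (14) and (F2),

$$|\ell_j(f-P)|\le C\Big(|f|_{\nu,B_j}+t_j^{-\nu}\sup_{B_j}|f-P|\Big)\le C(R/t_j)^\eta\|f\|_S.$$

Let $i$ maximize $|b_j|(R/t_j)^\eta$ over $j$, so that $b_i\ne0$. Since $\ell(f)=\ell(f-P)$,

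$$|\ell(f)|\le C|b_i|(R/t_i)^\eta\|f\|_S.$$

Now take $f=\chi_i$. Then $\ell(\chi_i)=b_i/\omega_i(t_i/2)$ and $\|\chi_i\|_S=1/\sigma_i$. Hence $\sigma_i\le C(R/t_i)^\eta\omega_i(t_i/2)$. Since $z\in X$, we have $r_i\le t_i\le R$, and (15) follows.

**Step 4: the radii.** The test function $\phi_{B(x_i,1)}\chi_i$ shows that $\omega_i(1)\ge c\sigma_i$. After enlarging $C_0$, (15) therefore holds with $R=1$ for every $i$. Define $L_i$ as the smallest dyadic $R\le1$ for which (15) holds.

By Step 3, for dyadic $R\le1$, a set of diameter at most $R$ contains fewer than $N_0$ points with $L_i>R$. Given $r\le1$, take the dyadic $R\in[r/2,r)$, and cover a closed ball of radius $r$ by boundedly many sets of diameter $R$. This proves the counting assertion.

If $\nu<1$, then $\sigma_i\le Cr_i^\nu$. This follows from the Hölder embedding applied to $\chi_i$, or from the embedding in $L^\infty$ when $r_i=1$. The test function $\phi_{B(x_i,r_i)}$ gives $\omega_i(r_i)\ge cr_i^\nu$. So, if $C_0$ was chosen large enough, (15) holds for every $R\in[r_i,1]$, and $L_i<2r_i$.

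**Step 5: the representation.** Let $\psi_i$ attain $\omega_i:=\omega_i(L_i)$. It has unit norm, and $\Pi\psi_i=\omega_i\chi_i$. By (6) and (15),

$$\lambda_i(f)=w_i\langle\psi_i,\Pi f\rangle_S,\qquad w_i=\frac{\sigma_i^2}{\omega_i}\le C(L_i/r_i)^{2\eta}\omega_i.$$

The function $\psi_i$ vanishes at some point at distance $r_i$ from $x_i$: the nearest neighbor if $r_i<1$, and any such point if $r_i=1$. By (F1) and (F4), the function $\psi_i(x_i+L_i\,\cdot)$ is Hölder continuous with exponent $\kappa_0=\min(1,\nu-\eta)$ and constant $CL_i^\nu$. Thus

$$\omega_i\le CL_i^\nu(r_i/L_i)^{\kappa_0}.$$

Since $\kappa_0-2\eta\ge\kappa$ and $r_i\le L_i$, the bound on $w_i$ follows. ∎

### Proof of Lemma 2

Put $\tau=\nu_T-\nu_S\ge0$. We use (7), which depends only on Lemma 1.

**Step 1: few functionals see long wavelengths.** Fix $\varphi\in C_c^\infty(B(0,1))$ whose translates along a suitable lattice sum to 1. Dilating by $r\le1$ gives a partition of unity $\varphi_B$, on balls of radius $r$ with bounded overlap. At most $CN(r)$ of these balls meet $X$, and we keep only those.

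Suppose that a functional $\lambda$ on $X$ satisfies $\lambda(\varphi_BP)=0$ for all these balls and all $P\in\mathcal P_{\nu_T}$. These are at most $C_1N(r)$ linear conditions. We take $C_1$ to be an integer that also exceeds the counting constant of Lemma 1.

Given $f$ in the RKHS of $K_T$, let $P_B$ be its polynomial from (F3), and put $f_B=\varphi_B(f-P_B)$. Then $\lambda(f)=\lambda(\sum_Bf_B)$. By (F5), then (F1), then (F2) and (F3),

$$\Big\|\sum_Bf_B\Big\|_S^2\le C\sum_B\|f_B\|_S^2\le Cr^{2\tau}\sum_B\|f_B\|_T^2\le Cr^{2\tau}\sum_B|f|_{\nu_T,B}^2\le Cr^{2\tau}\|f\|_T^2.$$

Hence $\|\lambda\|_{T*}\le Cr^\tau\|\lambda\|_{S*}$. Without any conditions we have $\|\lambda\|_{T*}\le C\|\lambda\|_{S*}$.

**Step 2: a trace bound.** Write $\hat\rho_k=\rho_{\lceil k/C_1\rceil}$. We claim that for every $I\subset I_L$,

$$\sum_{i\in I}\|u_i\|_{T*}^2\le C\sum_{k\le|I|}\hat\rho_k^{\,2\tau}.\tag{16}$$

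The left side is the trace of the quadratic form $b\mapsto\|\sum_{i\in I}b_iu_i\|_{T*}^2$. By (7) and Step 1, this form is at most $C|b|^2$ everywhere. It is at most $Cr^{2\tau}|b|^2$ on a subspace of codimension at most $C_1N(r)$.

If $\hat\rho_k<r\le1$, then $N(r)\le\lceil k/C_1\rceil-1$, so this codimension is less than $k$. By the min-max principle, the $k$-th largest eigenvalue is at most $C\hat\rho_k^{\,2\tau}$. When $\hat\rho_k=1$, the first bound gives the same conclusion. Summing over $k$ proves (16).

**Step 3: summing over scales.** For dyadic $a$ and $L$, let $I_{a,L}=\{i\in J\cap I_L:a/2<r_i\le a\}$. Lemma 1 and (16) give

$$\sum_{i\in J}\|\lambda_i\|_{T*}^2\le C\sum_{k\le|J|}\hat\rho_k^{\,2\tau}\sum_{(a,L):\,|I_{a,L}|\ge k}a^{2\kappa}L^{2(\nu_S-\kappa)}.$$

If $|I_{a,L}|\ge k$, then $a<2r_{(k)}$. The counting assertion of Lemma 1 also gives $k\le C_1N(L)$, so $L\le\hat\rho_k$.

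If $\nu_S\ge1$, then $\nu_S>\kappa$, and the inner sum is bounded by a product of two geometric series. If $\nu_S<1$, only $L=a$ occurs, and it is bounded by a single geometric series. In both cases it is at most $Cr_{(k)}^{2\kappa}\hat\rho_k^{\,2(\nu_S-\kappa)}$.

Finally, $r_{(k)}\le r_{(\lceil k/C_1\rceil)}$, and each value of $\lceil k/C_1\rceil$ occurs at most $C_1$ times. The lemma follows. ∎

### Proof of Lemma 3

Put $s=2\nu_T$. At most $N(r)$ of the $\rho_k$ exceed $r$, so

$$\sum_k\rho_k^s\le\int_0^1sr^{s-1}N(r)\,dr.$$

Fix $r<1$, and tile $\mathbb R^D$ by half-open cubes $Q$ of side $r$. Counting occupied cubes gives

$$\mathbb EN(r)\le C\sum_Q\min\big(1,(n+1)\mu(Q)\big).$$

Call a cube of positive mass *dominant* if none of its $3^D-1$ neighbors has more than twice its mass. From any cube $Q$ of positive mass, move repeatedly to a neighbor with more than twice the current mass. The walk stops at a dominant cube $Q^*$, after some number $j\ge0$ of steps. Then $\mu(Q)\le2^{-j}\mu(Q^*)$, and $Q$ is one of the $(2j+1)^D$ cubes around $Q^*$. Therefore

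$$\mathbb EN(r)\le C\sum_{j\ge0}(2j+1)^D\,G_r\big(2^{-j}(n+1)\big),\qquad G_r(t):=\sum_{Q\text{ dominant}}\min\big(1,t\mu(Q)\big).\tag{17}$$

Let $\pi(x)$ be the mass of the closed ball of radius $r$ around $x$. For $x$ in a dominant cube $Q$, we have $\pi(x)\le2\cdot3^D\mu(Q)$. Thus, for $t\ge1$,

$$G_r(t)\le C\int\min\Big(t,\frac1{\pi(x)}\Big)d\mu(x)\le C\sum_{0\le k<t}\int(1-\pi(x))^k\,d\mu(x)=C\sum_{0\le k<t}\mathbb P(\delta_k>r).$$

Put $A=(n+1)^\gamma M_\gamma(n)$, so that $M(k)\le A(k+1)^{-\gamma}$ for $k\le n$. For $1\le t\le n+1$ we obtain

$$\int_0^1sr^{s-1}G_r(t)\,dr\le C\sum_{0\le k<t}M(k)\le C_\gamma A\,t^{1-\gamma}.$$

The bound $C_\gamma At^{1-\gamma}$ also holds for $t<1$, because $G_r(t)\le t$ and $A\ge M(0)=1$. Integrating (17) now gives

$$\mathbb E\sum_k\rho_k^s\le C_\gamma A(n+1)^{1-\gamma}\sum_{j\ge0}(2j+1)^D2^{-j(1-\gamma)}\le C_\gamma'(n+1)M_\gamma(n).\qquad∎$$
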